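# HOW MUCH OF A DUALITY GAP A BARRIER PATH CAN REVEAL IN THE SELF–DUAL EMBEDDING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

If a primal–dual pair of conic convex programs has a finite positive duality gap $g$, then the self–dual embedding returns no complementary solution, but the ratio $z_0/x_0$ of its two homogenizing variables still carries information. Luo, Sturm and Zhang proved that this ratio is asymptotically at most $g$ along any weakly centered sequence, and they gave a sequence that attains $g$.

We determine how much of $g$ can be attained along the path of a logarithmically homogeneous self–concordant barrier. With the usual terms $-\log x_0-\log z_0$, it is at most $(3-2\sqrt2)g$, whatever the cone, its barrier and the starting point. To reach $(1-\epsilon)g$, a barrier for the embedding needs parameter at least $4(1-\epsilon)/\epsilon$, and a self–conjugate barrier needs at least $8(1-\epsilon)/\epsilon^2$. The precise forms of all three bounds are attained by one semidefinite program of order three. The orders $1/\epsilon$ and $1/\epsilon^2$ are attained, by barriers that depend on the instance, for every semidefinite pair with a finite positive gap and singularity degree one on both sides. We also describe exactly the limiting objective values that the standard path can produce under such a gap, and we obtain the sharp constants for general self–dual programs.

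**Key words:** Self–dual embedding, duality gap, self–concordant barrier, self–conjugate barrier, semidefinite programming.

**AMS subject classification:** 90C22, 90C25, 90C51.

## 1 Introduction

The self–dual embedding of Ye, Todd and Mizuno [19] attaches two nonnegative variables $x_0$ and $z_0$ to a linear program and its dual. At the end of the central path exactly one of them is positive, and this decides between optimality and infeasibility. The technique was carried over to semidefinite and conic programming by De Klerk, Roos and Terlaky [3], Potra and Sheng [12], Nesterov, Todd and Ye [8], and Luo, Sturm and Zhang [5]. In that setting both variables may vanish in the limit. They do so, for instance, when both programs are feasible but have a positive duality gap $g$; see Pataki [9] for the structure of such instances.

Luo, Sturm and Zhang showed that the relative speed of the two variables is then informative. Along any *weakly centered* sequence there holds

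$$\limsup z_0/x_0\le g, \tag{1}$$

see Theorem 5 in [5]. Their Example 2 gives a sequence with equality, so (1) cannot be improved under that hypothesis. This sequence is constructed by hand, however. To generate weakly centered sequences in general, they follow the path of a *self–conjugate* barrier, that is, a barrier which agrees with its conjugate after a reordering of the variables. It is natural to ask how close to equality such a path can come, and whether self–conjugacy has a cost.

Subsequent work has mainly dealt with other aspects of ill–posed instances. De Klerk, Roos and Terlaky [4] combined the embedding with the extended dual of Ramana [13], and Permenter, Friberg and Andersen [11] obtained facial reduction certificates from it. Karimi and Tunçel [2] analyzed a related infeasible–start method, also in the presence of a gap. Closest to our subject are two papers of Tsuchiya, Lourenço, Muramatsu and Okuno. They proved that the modified objective values of certain infeasible interior point methods converge to a number inside the gap [16]. If both semidefinite programs have singularity degree one, then every such number is the limiting optimal value of a suitable perturbation [17]. We know of no earlier improvement of the constant in (1), and of no result that ties it to the barrier parameter.

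We show that equality in (1) is impossible along the path of any logarithmically homogeneous self–concordant barrier. Let $\phi$ be the fraction of $g$ that is reached by the left hand side of (1). For a semidefinite pair of order $n$, and a barrier for the embedding with parameter $\vartheta$, the bounds are those of Table 1. They remain valid for arbitrary cones if the term $2n$ is deleted.

| Barrier for the embedding | Bound |
|---|---|
| $F(x)-\log x_0-\log z_0$ | $\phi\le 3-2\sqrt2\approx0.172$ |
| self–conjugate | $\vartheta\ge 2n+8\phi/(1-\phi)^2$ |
| arbitrary | $\vartheta\ge 2n+1+\phi+4\phi/(1-\phi)$ |

Table 1: The fraction $\phi$ of a finite positive gap that a barrier path reveals

For $n=3$, one instance gives equality in the first row, and also in the other two rows for every $\phi\in[3-2\sqrt2,1)$. To reveal 99 percent of its gap, a parameter of 404 suffices, whereas a self–conjugate barrier needs 79206. The quadratic cost of self–conjugacy occurs for every semidefinite pair with a finite positive gap and singularity degree one on both sides.

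The paper is organized as follows. Section 2 recalls the embedding and its barrier paths. Section 3 isolates a centrality property that these paths share with the iterates of wide neighborhood methods. In Section 4 we prove the bounds and show that they are attained. Section 5 treats the primal and dual objective values. In Section 6 we construct barriers that match the lower bounds in order of magnitude, and Section 7 contains concluding remarks.

## 2 Preliminaries

Let $\mathcal K$ be a closed, solid and pointed convex cone, let $\mathcal A$ be a linear subspace, and let $b\in\mathcal A^\perp$ and $c\in\mathcal A$. Following [5], the program

$$\text{(SD)}\qquad g=\inf\{c^{\rm T}x\mid x\in(b+\mathcal A)\cap\mathcal K\}$$

is called *self–dual* if $c=\Pi b$, $\mathcal A^\perp=\Pi\mathcal A$ and $\mathcal K^*=\Pi\mathcal K$ for a symmetric permutation matrix $\Pi$. We write $[x,x']:=x^{\rm T}\Pi x'$. This symmetric form is nonnegative on $\mathcal K\times\mathcal K$ and vanishes on $\mathcal A\times\mathcal A$. For $h\in b+\mathcal A$ we have $[h,h]=2c^{\rm T}h$.

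The main example is the *primal–dual model*. Consider a pair

$$\text{(P)}\quad p^*=\inf\{c_{\rm P}^{\rm T}x_{\rm P}\mid x_{\rm P}\in\mathcal P\cap\mathcal C\},\qquad 
\text{(D)}\quad d^*=\inf\{b_{\rm P}^{\rm T}x_{\rm D}\mid x_{\rm D}\in\mathcal D\cap\mathcal C^*\},$$

where $\mathcal P=b_{\rm P}+\mathcal L$ and $\mathcal D=c_{\rm P}+\mathcal L^\perp$, with $b_{\rm P}\in\mathcal L^\perp$ and $c_{\rm P}\in\mathcal L$. Notice that $\mathcal P$ and $\mathcal D$ determine $b_{\rm P}$ and $c_{\rm P}$. We obtain a self–dual program in $x=(x_{\rm P},x_{\rm D})$ by taking $\mathcal K=\mathcal C\times\mathcal C^*$ and $b+\mathcal A=\mathcal P\times\mathcal D$, where $\Pi$ exchanges the two halves. Its objective equals $x_{\rm P}^{\rm T}x_{\rm D}$ on $\mathcal P\times\mathcal D$. If both programs are feasible, then $g=p^*+d^*$ is their duality gap.

The following assumption is in force throughout the paper.

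**Assumption 1** *(SD) is self–dual and $0<g<\infty$.*

By a *semidefinite cone of order $r$* we mean, up to an isometry, the cone of positive semidefinite $r\times r$ matrices with a fixed block diagonal structure, under the trace inner product. Blocks of order one are allowed. A full block of order $k$ is denoted by $\mathcal S^k_+$.

The embedding has the variable $x_{\rm E}=(x,x_0,z_0)$ in the cone $\mathcal K_{\rm H}=\mathcal K\times\Re_+\times\Re_+$. We extend the bilinear form by

$$[x_{\rm E},x'_{\rm E}]=x_{\rm E}^{\rm T}\Pi_{\rm H}x'_{\rm E}:=[x,x']+x_0z_0'+z_0x_0'.$$

It vanishes on the subspace

$$\mathcal A_{\rm H}=\{(x,x_0,z_0)\mid x\in x_0b+\mathcal A,\ z_0=-c^{\rm T}x\}.$$

Choose a starting point $\iota=(u,u_0,v_0)\in\operatorname{int}\mathcal K_{\rm H}$ and let $N=[\iota,\iota]/2>0$. The extended self–dual model is

$$\text{(E)}\qquad \min\{Ny_0\mid x_{\rm E}-y_0\iota\in\mathcal A_{\rm H},\ \ [\iota,x_{\rm E}]=N(1+y_0),\ \ x_{\rm E}\in\mathcal K_{\rm H}\}.$$

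Here $y_0$ is determined by $x_{\rm E}$. By Theorem 3 in [5], this is a strongly feasible self–dual program. Its linear constraints define an affine space $\iota+\mathcal A_{\rm E}$ with $\mathcal A_{\rm E}^\perp=\Pi_{\rm H}\mathcal A_{\rm E}$. For a semidefinite cone, the *identity start* is $\iota=(I,1,1)$.

We need two identities. If $x_{\rm E}$ and $x'_{\rm E}$ are feasible for (E), then expanding $[x_{\rm E}-y_0\iota,x'_{\rm E}-y'_0\iota]=0$ gives

$$[x_{\rm E},x'_{\rm E}]=N(y_0+y_0'). \tag{2}$$

If $h\in b+\mathcal A$, then $h_{\rm E}:=(h,1,-c^{\rm T}h)$ lies in $\mathcal A_{\rm H}$, and therefore

$$[h,x]+z_0-(c^{\rm T}h)\,x_0=y_0\,[h_{\rm E},\iota]. \tag{3}$$

A sequence of feasible solutions of (E) is *weakly centered* if $y_0\to0$ and $x_0z_0\ge\omega Ny_0>0$ for some constant $\omega\in(0,1)$. We suppress the index of a sequence.

**Lemma 1** *Along a weakly centered sequence, $x_{\rm E}$ is bounded, $x_0\to0$, $z_0\to0$ and $y_0=O(x_0^2)$. Moreover, for each feasible solution $h$ of (SD),*

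$$0\le\frac{[h,x]}{x_0}=c^{\rm T}h-\frac{z_0}{x_0}+o(1). \tag{4}$$

**Proof.** Boundedness follows from the normalization constraint of (E). Any cluster point lies in $\mathcal A_{\rm H}\cap\mathcal K_{\rm H}$. If it had $x_0>0$, then $x/x_0$ would be feasible for (SD) with a nonpositive objective value, contradicting $g>0$. Hence $x_0\to0$.

By (3) we have $z_0\le(c^{\rm T}h)x_0+O(y_0)\to0$. It follows that $\omega Ny_0\le(c^{\rm T}h)x_0^2+o(y_0)$, so $y_0=O(x_0^2)$. Dividing (3) by $x_0$ now yields (4). □

Inequality (1) is an immediate consequence of (4).

A *$\vartheta$–barrier* for a closed, solid and pointed convex cone is a three times continuously differentiable convex function $F$ on its interior that tends to infinity at the boundary and satisfies

$$F(tx)=F(x)-\vartheta\log t,\qquad |D^3F(x)[p,p,p]|\le2\|p\|_x^3,$$

where $\|p\|_x^2=p^{\rm T}\nabla^2F(x)p$. Thus self–concordance is part of our definition. The following facts are due to Nesterov and Nemirovskii [7, Chapter 2].

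**Proposition 1** *Every closed, solid and pointed convex cone has a barrier. If $F$ is a $\vartheta$–barrier for $\mathcal K$ and $x\in\operatorname{int}\mathcal K$, then*

1. *$-\nabla F(x)^{\rm T}x=\vartheta$, and $0<\|p\|_x\le-\nabla F(x)^{\rm T}p$ for all nonzero $p\in\mathcal K$,*
2. *$x-p\in\mathcal K$ whenever $\|p\|_x\le1$,*
3. *$F^*(s):=\sup_x\{-s^{\rm T}x-F(x)\}$ is a $\vartheta$–barrier for $\mathcal K^*$, and $F^{**}=F$.*

*The inequality on the third derivative is preserved by linear substitutions, by sums, and by multiplication with a factor of at least one.*

Let $F_{\rm E}$ be a $\vartheta$–barrier for $\mathcal K_{\rm H}$. Its *path* consists of the unique minimizers $x_{\rm E}(\mu)$ of $Ny_0+\mu F_{\rm E}(x_{\rm E})$ over the feasible set of (E), for $\mu>0$. All limits along a path are taken as $\mu\downarrow0$. By Theorem 9 in [5] and the self–duality of (E), the points

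$$x'_{\rm E}(\mu):=-\mu\Pi_{\rm H}\nabla F_{\rm E}(x_{\rm E}(\mu)) \tag{5}$$

form the path of the barrier $\bar F_{\rm E}(x_{\rm E}):=F_{\rm E}^*(\Pi_{\rm H}x_{\rm E})$. We call $F_{\rm E}$ *self–conjugate* if $\bar F_{\rm E}=F_{\rm E}$, ignoring additive constants. In that case $x'_{\rm E}(\mu)=x_{\rm E}(\mu)$.

Our lower bounds allow $F_{\rm E}$ to couple all variables. A special role is played, however, by barriers of the form

$$F_{\rm E}(x_{\rm E})=F(x)-\theta'\log x_0-\theta\log z_0,\qquad\theta,\theta'\ge1, \tag{6}$$

where $F$ is a barrier for $\mathcal K$. For these, (5) gives

$$z_0x_0'=\theta\mu,\qquad x_0z_0'=\theta'\mu. \tag{7}$$

The barrier proposed in [5] for the primal–dual model has $\theta=\theta'=1$ and $F(x)=F_{\mathcal C}(x_{\rm P})+F^*_{\mathcal C}(x_{\rm D})$, where $F_{\mathcal C}$ is a barrier for $\mathcal C$. It is self–conjugate, and we call its path a *standard path*. In semidefinite programming, the choice $F_{\mathcal C}=-\log\det$ yields the central path.

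## 3 Centered Sequences

Weak centrality concerns only the variables $x_0$ and $z_0$. Self–concordance imposes a condition on the whole cone, which can be stated without reference to a barrier.

**Definition 1** *A sequence of interior feasible solutions $x_{\rm E}$ of (E) is* $\vartheta$–centered *if there is a companion sequence of interior feasible solutions $x'_{\rm E}$ such that $\mu:=[x_{\rm E},x'_{\rm E}]/\vartheta\to0$ and*

$$[x'_{\rm E},p]\,[x_{\rm E},q]\ge\mu\,[p,q]\quad\text{for all }p,q\in\mathcal K_{\rm H}. \tag{8}$$

*It is* symmetric *if we can take $x'_{\rm E}=x_{\rm E}$.*

**Lemma 2** *The path of a $\vartheta$–barrier for $\mathcal K_{\rm H}$ is $\vartheta$–centered, with companion (5). It is symmetric if the barrier is self–conjugate.*

**Proof.** By Proposition 1, $[x_{\rm E},x'_{\rm E}]=\vartheta\mu$. For nonzero $p\in\mathcal K_{\rm H}$ we have $x_{\rm E}-p/\|p\|_{x_{\rm E}}\in\mathcal K_{\rm H}$. Pairing this vector with $q$, we obtain

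$$[p,q]\le\|p\|_{x_{\rm E}}[x_{\rm E},q]\le[x'_{\rm E},p]\,[x_{\rm E},q]/\mu.$$

The last statement was observed after (5). □

**Remark 1** *Definition 1 also covers the iterates of path–following methods. Suppose that $\mathcal C$ is a semidefinite cone of order $n$, and that interior feasible solutions $(X,Z,x_0,z_0)$ with $y_0\to0$ lie in the wide neighborhood*

$$\min\{\lambda_{\min}(XZ),\,x_0z_0\}\ge\mu:=\gamma\,\frac{X\bullet Z+x_0z_0}{n+1}$$

*for a fixed $\gamma>0$. Then $Z\succeq\mu X^{-1}$, so for $P,Q\succeq0$,*

$$(Z\bullet P)(X\bullet Q)\ge\mu\operatorname{tr}(X^{-1/2}PX^{-1/2})\operatorname{tr}(X^{1/2}QX^{1/2})\ge\mu\,P\bullet Q.$$

*Summing such inequalities over the four components gives (8), since the cross terms are nonnegative. The sequence is therefore symmetric and $\vartheta$–centered with $\vartheta=(2n+2)/\gamma$.*

**Lemma 3** *Consider a $\vartheta$–centered sequence and its companion. Then*

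1. *$z_0x_0'\ge\mu$ and $x_0z_0'\ge\mu$,*
2. *both sequences are weakly centered, with $\omega=4/\vartheta^2$,*
3. *$[x,x']\ge r\mu$ if $\mathcal K$ is a semidefinite cone of order $r$.*

**Proof.**

1. Apply (8) to the vectors $(0,1,0)$ and $(0,0,1)$, in both orders.

2. By (2), $Ny_0\ge x_0z_0>0$, $Ny_0'\ge x_0'z_0'>0$ and $Ny_0+Ny_0'=\vartheta\mu$. Hence $y_0,y'_0\to0$ and $N^2y_0y_0'\le\vartheta^2\mu^2/4$. Using item 1,
$$x_0z_0\ge\frac{\mu^2}{x_0'z_0'}\ge\frac{\mu^2}{Ny_0'}\ge\frac{4}{\vartheta^2}Ny_0.$$
The same argument applies to the companion.

3. Let $x=\sum_{i=1}^r\lambda_iE_i$ be a spectral decomposition into rank one projectors that respect the blocks. With $p=(E_i,0,0)$ and $q=(\Pi E_i,0,0)$, inequality (8) reads $\lambda_i[x',E_i]\ge\mu$. Now sum over $i$. □

## 4 Bounds on the Indicator

We use two constants. Let $\sigma=4$ if (SD) is a primal–dual model, and $\sigma=2$ for a general self–dual program. Let $r$ be the order of $\mathcal K$ if it is a semidefinite cone, and $r=0$ otherwise. For the primal–dual model of a semidefinite pair of order $n$, we thus have $\sigma=4$ and $r=2n$.

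**Lemma 4** *Along a $\vartheta$–centered sequence, every feasible solution $h$ of (SD) satisfies*

$$[h,x]\,[h,x']\ge\sigma\mu\,c^{\rm T}h. \tag{9}$$

**Proof.** For $\sigma=2$, take $p=q=(h,0,0)$ in (8) and recall that $[h,h]=2c^{\rm T}h$.

In the primal–dual model, write $h=h_1+h_2$ with $h_1=(h_{\rm P},0)$ and $h_2=(0,h_{\rm D})$. Both parts lie in $\mathcal K$, and $[h_1,h_2]=c^{\rm T}h$. The Cauchy–Schwarz inequality and (8) give

$$[h,x]\,[h,x']\ge\left(\sqrt{[h_1,x][h_2,x']}+\sqrt{[h_2,x][h_1,x']}\right)^2\ge4\mu\,c^{\rm T}h.\qquad\square$$

By (4), the indicator $z_0/x_0$ can approach $g$ only if $[h,x]/x_0$ becomes small for nearly optimal $h$. Lemma 4 limits how small it can be.

**Theorem 1** *Let $0<g<\infty$, consider a $\vartheta$–centered sequence for (E) with any starting point, and let*

$$\phi=\frac1g\limsup\frac{z_0}{x_0}.$$

*Then $\phi<1$, and the following statements hold.*

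1. *In all cases,*
$$\vartheta\ge r+1+\phi+\frac{\sigma\phi}{1-\phi}.$$
2. *If the sequence is symmetric, and in particular along the path of a self–conjugate $\vartheta$–barrier,*
$$\vartheta\ge r+\frac{2\sigma\phi}{(1-\phi)^2}.$$
3. *Along the path of $F(x)-\log x_0-\log z_0$, where $F$ is any barrier for $\mathcal K$, there holds $\phi\le\phi_\sigma$, where*
$$\phi_2=2-\sqrt3,\qquad\phi_4=3-2\sqrt2.$$

**Proof.** By Lemma 3, Lemma 1 applies to the sequence and to its companion. In particular, $\phi\le1$. Furthermore,

$$\vartheta=\frac{[x,x']}{\mu}+\frac{z_0x_0'}{\mu}+\frac{x_0z_0'}{\mu},$$

and all three terms are nonnegative. Pass to a subsequence along which $z_0/x_0\to\phi g$ and the last two terms converge, say to $\theta$ and $\theta'$. Lemma 3 gives

$$\theta\ge1,\qquad\theta'\ge1,\qquad\vartheta\ge r+\theta+\theta'. \tag{10}$$

Along this subsequence,

$$\frac{\mu}{x_0x_0'}\to\frac{\phi g}{\theta},\qquad\frac{z_0'}{x_0'}\to\frac{\theta'\phi g}{\theta}.$$

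Divide (9) by $x_0x_0'$ and apply (4) to both factors. In the limit,

$$(c^{\rm T}h-\phi g)\left(c^{\rm T}h-\frac{\theta'\phi g}{\theta}\right)\ge\sigma\,\frac{\phi g}{\theta}\,c^{\rm T}h.$$

This holds for every feasible $h$. Letting $c^{\rm T}h$ tend to $g$, we arrive at

$$(1-\phi)(\theta-\theta'\phi)\ge\sigma\phi. \tag{11}$$

Hence $\phi\ne1$, and $\theta\ge\theta'\phi+\sigma\phi/(1-\phi)$. Together with (10), this proves item 1.

For a symmetric sequence we have $\theta=\theta'$. Then (11) reads $\theta\ge\sigma\phi/(1-\phi)^2$, and item 2 follows from (10).

In item 3 we have $\theta=\theta'=1$ by (7). Thus $(1-\phi)^2\ge\sigma\phi$, and $\phi_\sigma$ is the smaller root of the corresponding equation. □

### 4.1 Examples with Equality

For a symmetric $2\times2$ matrix $X$, its adjugate $\operatorname{adj}X$ is obtained by exchanging the diagonal entries and negating the other two. The first example is self–dual without being built from a primal–dual pair.

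**Example 1 ($\sigma=2$, $r=3$)** *Identify $x\in\Re^4$ isometrically with*

$$X=\begin{bmatrix}x_1&(x_3-x_4)/2\\(x_3-x_4)/2&x_2\end{bmatrix},\qquad\xi=\frac{x_3+x_4}{\sqrt2},$$

*and let $\mathcal K=\{x\mid X\succeq0,\ \xi\ge0\}$. Let $\Pi$ exchange $x_1$ with $x_2$, and $x_3$ with $x_4$. It maps $(X,\xi)$ to $(\operatorname{adj}X,\xi)$, so that $\Pi\mathcal K=\mathcal K=\mathcal K^*$. With $\mathcal A=\operatorname{span}\{e_1,e_3\}$, $b=e_4$ and $c=e_3$, we obtain the self–dual program*

$$g=\inf\{x_3\mid x\in\mathcal K,\ x_2=0,\ x_4=1\}=1.$$

The vector $h=(0,0,1,1)$ is optimal, and $[h,x]=\sqrt2\,\xi$. Consider the barrier (6) with $F=-\log\det X-\log\xi$. By (5) we have $\xi\xi'=\mu$, so (9) holds with equality along the entire path.

The next example is a rescaled version of a familiar instance with a duality gap [13, 18].

**Example 2 ($\sigma=4$, $r=6$)** *Let $\mathcal C=\mathcal S^2_+\times\Re_+$ and*

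$$\mathcal P=\{(X,\xi)\mid X_{22}=0,\ \xi=1-\sqrt2X_{12}\},\qquad
\mathcal D=\{(Z,\zeta)\mid Z_{11}=0,\ \zeta=1+\sqrt2Z_{12}\}.$$

*Feasibility forces $X_{12}=Z_{12}=0$. Hence $g=1$, and $h=((0,1),(0,1))$ is optimal.*

Take the identity start and the barrier (6) with $F=-\log(\xi\det X)-\log(\zeta\det Z)$. The orthogonal map

$$(X,\xi,Z,\zeta)\mapsto(\operatorname{adj}Z,\zeta,\operatorname{adj}X,\xi)$$

commutes with $\Pi$, and it preserves $\mathcal P\times\mathcal D$, the starting point and $F$. It therefore preserves (E), and by uniqueness it fixes the path. Thus $\xi=\zeta$, and (5) gives

$$[h,x]\,[h,x']=(\xi+\zeta)\left(\frac\mu\zeta+\frac\mu\xi\right)=4\mu.$$

Again (9) holds with equality.

**Theorem 2** *In Examples 1 and 2 with the identity start, the bound in item 3 of Theorem 1 is attained. For every $\phi\in[\phi_\sigma,1)$, the bound in item 1 is attained by the path of a barrier, and the bound in item 2 by the path of a self–conjugate barrier.*

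**Proof.** Use the barriers above, with $\theta\ge\theta'\ge1$. Their parameter is $r+\theta+\theta'$, and they are self–conjugate if $\theta=\theta'$. Since (9) is an equality for an optimal $h$, the derivation of (11) shows that every cluster value $\phi$ of $z_0/x_0$ satisfies

$$(1-\phi)(\theta-\theta'\phi)=\sigma\phi,\qquad0\le\phi\le1.$$

The left hand side decreases on $[0,1]$, so this equation determines $\phi$. It remains to choose

- $\theta'=1$ and $\theta=\phi+\sigma\phi/(1-\phi)$ for item 1,
- $\theta=\theta'=\sigma\phi/(1-\phi)^2$ for item 2,
- $\theta=\theta'=1$ for item 3.

In the first two cases, $\phi\ge\phi_\sigma$ ensures that $\theta\ge1$. □

## 5 The Primal–Dual Model

We now consider the primal and dual objective values separately. It is convenient to measure them by

$$\alpha=\frac1g\left(\frac{c_{\rm P}^{\rm T}x_{\rm P}}{x_0}+d^*\right),\qquad
\beta=\frac1g\left(\frac{b_{\rm P}^{\rm T}x_{\rm D}}{x_0}+p^*\right).$$

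Thus $\alpha=1$ corresponds to the optimal value $p^*$, and $\alpha=0$ to the primal subvalue $-d^*$. If $h_{\rm P}$ and $h_{\rm D}$ are feasible for (P) and (D), then the linear constraints of (E) and Lemma 1 give, along any weakly centered sequence,

$$\frac{h_{\rm D}^{\rm T}x_{\rm P}}{x_0}=g\alpha+(b_{\rm P}^{\rm T}h_{\rm D}-d^*)+o(1),\qquad
\frac{h_{\rm P}^{\rm T}x_{\rm D}}{x_0}=g\beta+(c_{\rm P}^{\rm T}h_{\rm P}-p^*)+o(1), \tag{12}$$

and

$$\frac{z_0}{x_0}=g(1-\alpha-\beta)+o(1). \tag{13}$$

The left hand sides are nonnegative. Hence $(\alpha,\beta)$ is bounded, and its cluster points lie in the triangle

$$\Delta=\{(\alpha,\beta)\mid\alpha\ge0,\ \beta\ge0,\ \alpha+\beta\le1\}.$$

This is the information provided by Theorem 6 in [5]. A standard path is confined to the part of $\Delta$ on or above a hyperbola,

$$\Lambda=\{(\alpha,\beta)\in\Delta\mid(1+\alpha)(1+\beta)\ge2\}.$$

**Theorem 3** *If (P) and (D) have a finite positive gap, then all cluster points of $(\alpha,\beta)$ along a standard path lie in $\Lambda$. Conversely, every point of $\Lambda$ is the limit of $(\alpha,\beta)$ along the central path, with the identity start, for some semidefinite pair with $g=1$.*

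**Proof.** A standard path is symmetric and has $\mu=x_0z_0$. Therefore (8) gives

$$(h_{\rm P}^{\rm T}x_{\rm D})(h_{\rm D}^{\rm T}x_{\rm P})\ge x_0z_0\,h_{\rm P}^{\rm T}h_{\rm D}\ge x_0z_0\,g.$$

Divide by $x_0^2$, pass to a cluster point using (12) and (13), and let the objective values of $h_{\rm P}$ and $h_{\rm D}$ tend to $p^*$ and $d^*$. The result is $\alpha\beta\ge1-\alpha-\beta$, which is the inequality that defines $\Lambda$.

The converse is proved by Example 3 below if $\alpha+\beta<1$, and by Example 4 if $\alpha+\beta=1$. □

### 5.1 Examples in Semidefinite Programming

We write $\mathbf 1$ for the all–one vector.

**Example 3 (Positive indicator)** *Let $f\in\Re^m$ satisfy $f_1=\max_if_i>0$. Let $\mathcal C=\mathcal S^2_+\times\Re^m_+$ and*

$$\mathcal P=\{(X,\xi)\mid X_{22}=0,\ \xi=\mathbf 1-\sqrt2X_{12}f\},\qquad
\mathcal D=\{(Z,\zeta)\mid Z_{11}=0,\ \sqrt2Z_{12}=f^{\rm T}\zeta-f_1\}.$$

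*Feasibility forces $X_{12}=Z_{12}=0$. Hence*

$$g=\min\{\mathbf 1^{\rm T}\zeta\mid f^{\rm T}\zeta=f_1,\ \zeta\ge0\}=1,$$

*and $h_{\rm P}=(0,\mathbf 1)$ and $h_{\rm D}=(0,e_1)$ are optimal.*

On the central path with the identity start we have $X_{22}=Z_{11}=y_0$ and $XZ=\mu I$. The $(2,1)$ entry of the latter equation gives $Z_{12}=-X_{12}$. By (4), $(\xi_1+\mathbf 1^{\rm T}\zeta+z_0)/x_0\to1$. Together with the linear constraints, this shows that $(\sqrt2X_{12},\xi,\zeta,z_0)/x_0$ is bounded. Denote a cluster point by $(\tau,\bar\xi,\bar\zeta,\kappa)$. It satisfies $\bar\xi,\bar\zeta\ge0$ and

$$\bar\xi=\mathbf 1-\tau f,\qquad\tau=f_1-f^{\rm T}\bar\zeta,\qquad\bar\xi_i\bar\zeta_i=\kappa\ \text{ for all }i,\qquad\bar\xi_1+\mathbf 1^{\rm T}\bar\zeta+\kappa=1. \tag{14}$$

Given the other three relations, the second one multiplied by $\tau$ is equivalent to

$$\tau^2=(m+1)\kappa. \tag{15}$$

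If $\kappa=0$, then $\tau=0$, $\bar\xi=\mathbf 1$ and $\bar\zeta=0$, contradicting $f_1>0$. So $\kappa>0$, and the last relation in (14) becomes

$$(m+1)f_1=\tau+\sum_{i=1}^m\frac{\tau}{1-\tau f_i}. \tag{16}$$

The right hand side is strictly increasing on the interval where $\mathbf 1-\tau f>0$. Hence (14) has only one solution with $\bar\xi,\bar\zeta\ge0$. By (12), $(\alpha,\beta)$ converges to $(\bar\xi_1,\mathbf 1^{\rm T}\bar\zeta)$.

Now let a point $(\bar\alpha,\bar\beta)\in\Lambda$ with $\kappa:=1-\bar\alpha-\bar\beta>0$ be given. Then $\bar\alpha\bar\beta\ge\kappa$. With $m=\lceil\bar\alpha\bar\beta/\kappa\rceil$, we can write

$$\bar\beta=\bar\zeta_1+\dots+\bar\zeta_m,\qquad0<\bar\zeta_i\le\bar\zeta_1=\kappa/\bar\alpha.$$

Put $\bar\xi_i=\kappa/\bar\zeta_i$, define $\tau>0$ by (15), and let $f=(\mathbf 1-\bar\xi)/\tau$. Then $f_1=(1-\bar\alpha)/\tau$ is positive and is the largest entry of $f$, and (14) holds. The central path for this $f$ has the prescribed limit.

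**Remark 2** *Example 2 in [5] is the case $m=1$, $f=\sqrt2$, apart from off–diagonal entries that vanish on the central path. The weakly centered sequence given there has $z_0/x_0\to1$. On the central path, (16) yields*

$$\frac{z_0}{x_0}\to\frac{7-3\sqrt5}{2}\approx0.146,\qquad\alpha\to\sqrt5-2,\qquad\beta\to\frac{\sqrt5-1}{2}.$$

The remaining points of $\Lambda$ are obtained from a block diagonal form of Example 6 in [5].

**Example 4 (Vanishing indicator)** *For $\delta\ge0$, let $\mathcal B(\delta)$ be the pair with $\mathcal C=\mathcal S^3_+\times\Re_+$ and*

$$\mathcal P=\{(X,\xi)\mid X_{22}=0,\ 2X_{23}=-X_{11},\ 2X_{12}=\delta-\xi\},$$
$$\mathcal D=\{(Z,\zeta)\mid Z_{13}=Z_{33}=0,\ Z_{23}=Z_{11},\ Z_{12}=\zeta-1\}.$$

*In a feasible pair, $\xi=\delta$ and $\zeta=1$, and only the matrix entries $X_{33}$ and $Z_{22}$ can be nonzero. The gap is $\delta$, and $(0,\delta)$ and $(0,1)$ are optimal. Given $(\bar\alpha,\bar\beta)\in\Delta$ with $\bar\alpha+\bar\beta=1$, take the direct sum of $\mathcal B(\bar\alpha)$ and $\mathcal B(\bar\beta)$, where primal and dual are exchanged in the second summand. Then $g=1$.*

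Consider any weakly centered sequence, with any starting point. In the first summand, $X$ is bounded and $X_{22}=O(y_0)$. Positive semidefiniteness and the linear constraints give successively

$$X_{23}=O(y_0^{1/2}),\qquad X_{11}=O(y_0^{1/2}),\qquad X_{12}=O(y_0^{3/4}).$$

Since $y_0=O(x_0^2)$, it follows that $\xi/x_0\to\bar\alpha$. By (12), $\liminf\alpha\ge\bar\alpha$. The second summand gives $\liminf\beta\ge\bar\beta$ in the same way. As all cluster points lie in $\Delta$, we conclude that $(\alpha,\beta)\to(\bar\alpha,\bar\beta)$ and $z_0/x_0\to0$.

## 6 Existence of Barriers that Reveal the Gap

Theorem 2 concerns two particular programs. In this section we show that the growth rates in Theorem 1 are correct for each member of a large class. Some condition is necessary, since in Example 4 the indicator tends to zero along every barrier path.

**Assumption 2** *There exist $\check h\in b+\mathcal A$, $d\in\mathcal A\cap\mathcal K$ and $v\in\mathcal K$ such that $c^{\rm T}\check h=-g$, $c^{\rm T}d=0$ and*

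$$\check h+tv+d/t\in\mathcal K\quad\text{for all }t>0.$$

Under Assumption 1, neither (P) nor (D) is strongly feasible. A semidefinite program (P) then has *singularity degree one* [15, 17] if there are a matrix $V\in\mathcal L^\perp\cap\mathcal C$ with $b_{\rm P}\bullet V=0$ and a feasible solution whose range is $\operatorname{Ker}V$. The definition for (D) is analogous. The next lemma is a form of the observation that underlies Ramana's dual [13].

**Lemma 5** *The primal–dual model of a semidefinite pair with a finite positive gap satisfies Assumption 2 if both programs have singularity degree one.*

**Proof.** The feasible set of (P) lies in the face $\mathcal F=\mathcal C\cap V^\perp$ and meets its relative interior. By strong duality for the cone $\mathcal F$ [14, Theorem 31.4], there exists $\check Z\in\mathcal D\cap\mathcal F^*$ with $b_{\rm P}\bullet\check Z=-p^*$. Membership of $\mathcal F^*$ means that $\check Z$ is positive semidefinite on $\operatorname{Ker}V$.

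For a vector $y$, let $y_\perp$ be its component orthogonal to $\operatorname{Ker}V$, and let $\lambda$ be the smallest positive eigenvalue of $V$. For $t,\rho>0$ we have

$$y^{\rm T}\check Zy\ge-3\|\check Z\|\,\|y\|\,\|y_\perp\|,\qquad t\|y\|^2+\frac\rho t\,y^{\rm T}Vy\ge2\sqrt{\rho\lambda}\,\|y\|\,\|y_\perp\|.$$

If $\rho$ is large enough, it follows that $\check Z+tI+\rho V/t\succeq0$ for all $t>0$. The same argument applied to (D) yields $\check X\in\mathcal P$ with $c_{\rm P}\bullet\check X=-d^*$, and a corresponding matrix $U\in\mathcal L\cap\mathcal C$ with $c_{\rm P}\bullet U=0$. Take $\check h=(\check X,\check Z)$, $v=(I,I)$ and $d=\rho(U,V)$. □

To obtain self–conjugate barriers, we use the formula by which Penot and Zălinescu [10] construct self–conjugate representations of monotone operators. Applied along the subspace $\mathcal A_{\rm E}$, it averages a path with its companion.

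**Lemma 6** *Let $F_{\rm E}$ be a $\vartheta$–barrier for $\mathcal K_{\rm H}$, with path $x_{\rm E}(\mu)$ and companion $x'_{\rm E}(\mu)$. Then $(x_{\rm E}(2\mu)+x'_{\rm E}(2\mu))/2$ is the path of a self–conjugate $2\vartheta$–barrier.*

**Proof.** Define

$$\Phi(p,q)=F_{\rm E}\Big(\frac{p+q}{\sqrt2}\Big)+\bar F_{\rm E}\Big(\frac{p-q}{\sqrt2}\Big),\qquad H(p)=\inf_{q\in\mathcal A_{\rm E}}\Phi(p,q).$$

The set of $q\in\mathcal A_{\rm E}$ with $p\pm q\in\operatorname{int}\mathcal K_{\rm H}$ is bounded, and it is nonempty exactly when $p\in\operatorname{int}\mathcal K_{\rm H}$. So $H$ is finite precisely on $\operatorname{int}\mathcal K_{\rm H}$.

The function $\Phi$ is a $2\vartheta$–barrier, and $\Phi^*(\Pi_{\rm H}p,\Pi_{\rm H}q)=\Phi(p,-q)$ because the substitution is orthogonal. Let $\Psi$ be the restriction of $\Phi$ to the subspace $q\in\mathcal A_{\rm E}$, which meets its domain. Using $\mathcal A_{\rm E}^\perp=\Pi_{\rm H}\mathcal A_{\rm E}$ and the formula for the conjugate of a restriction [14, Theorem 16.3], we find

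$$H^*(\Pi_{\rm H}p)=\Psi^*(\Pi_{\rm H}p,0)=\inf_{q\in\mathcal A_{\rm E}}\Phi^*(\Pi_{\rm H}p,\Pi_{\rm H}q)=H(p).$$

Thus $H$ is self–conjugate. It is also a restriction of $\Psi^*$, and hence a $2\vartheta$–barrier by Proposition 1.

Finally, if $p$ ranges over $\iota+\mathcal A_{\rm E}$ and $q$ over $\mathcal A_{\rm E}$, then $p+q$ and $p-q$ range independently over $\iota+\mathcal A_{\rm E}$. The objective value of $p$ is the mean of their objective values. Minimizing $Ny_0+\mu H$ therefore splits into the barrier problems for $F_{\rm E}$ and $\bar F_{\rm E}$, each with the value $2\mu$. □

**Theorem 4** *Let Assumptions 1 and 2 hold, and fix any starting point. There is a constant $C$ such that for every $\epsilon\in(0,1)$, the inequality*

$$\liminf_{\mu\downarrow0}\frac{z_0}{x_0}\ge(1-\epsilon)g$$

*holds along the path of some barrier with parameter at most $C/\epsilon$, and also along the path of some self–conjugate barrier with parameter at most $C/\epsilon^2$.*

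**Proof.** We add a barrier term that keeps $z_0+gx_0$ small. This leaves room to compare the path with feasible solutions whose indicator tends to $g$.

*The barrier.* Since $u$ is an interior point, some positive multiple of $u$ lies in $v+\mathcal K$. After rescaling $t$ and $d$, we may therefore assume that

$$\check h+tu+d/(4t)\in\mathcal K\quad\text{for all }t>0. \tag{17}$$

We have $d\ne0$, for otherwise $\check h$ would be feasible with objective value $-g$. For $x\in\operatorname{int}\mathcal K$, put

$$a=[u,x]>0,\qquad e=[d,x]>0,\qquad\ell=-[\check h,x],\qquad S=2\sqrt{ae}.$$

By (17), $\ell\le ta+e/(4t)$ for all $t>0$. Hence $\ell\le S/2$, and the function

$$G(x)=-\log(S-\ell)-\log a-\log e$$

is well defined. It is a linear substitution in Nesterov's barrier for the hypograph of the geometric mean [6].

For completeness we verify the inequality on the third derivative. Let dots denote derivatives along a line, and put $\psi=S-\ell$. Then

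$$\ddot\psi=-\frac S4\Big(\frac{\dot a}{a}-\frac{\dot e}{e}\Big)^2,\qquad\dddot\psi=-\frac32\Big(\frac{\dot a}{a}+\frac{\dot e}{e}\Big)\ddot\psi.$$

It follows that $\ddot G=\operatorname{tr}Q^2$ and $\dddot G=-2\operatorname{tr}Q^3$, where

$$Q=\begin{bmatrix}\dot\psi/\psi&s&s\\s&\dot a/a&0\\s&0&\dot e/e\end{bmatrix},\qquad s=\frac12\sqrt{-\ddot\psi/\psi}.$$

So $G$ is convex and $|\dddot G|\le2\ddot G^{3/2}$.

Let $F$ be any $\nu$–barrier for $\mathcal K$, and let $\theta,\theta'\ge1$. Put

$$D=[d,u]>0,\qquad L=1+D/g,\qquad M=\nu+\theta+\theta',$$

and define

$$F_{\rm E}(x_{\rm E})=F(x)+LM\,G(x)-\theta'\log x_0-\theta\log z_0. \tag{18}$$

Being convex, $G$ is bounded from below on bounded sets. Hence (18) is a barrier of the form (6), with parameter $(1+3L)M$. Along its path, Lemmas 1–3, the constraints of (E) and (3) give

$$a\to N,\qquad e=Dy_0,\qquad S=(2+o(1))\sqrt{NDy_0},\qquad\ell=z_0+gx_0+O(y_0). \tag{19}$$

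*The comparison.* Let $\tau=\tau(\mu)\ge0$ satisfy

$$\limsup\tau^2/y_0<N/D, \tag{20}$$

where $y_0=y_0(\mu)$ is taken from the path. Consider the point

$$\tilde x_{\rm E}=\tau\,(\check h,1,g)+y_0\iota+\lambda\,(d,0,0),$$

with $\lambda$ determined by $[\iota,\tilde x_{\rm E}]=N(1+y_0)$. Then $\lambda\to N/D$, so $\lambda\ge\tau^2/y_0$ for small $\mu$. This implies $\tilde x_{\rm E}\in\mathcal K_{\rm H}$: for $\tau>0$ use (17) with $t=y_0/\tau$, and for $\tau=0$ it is obvious. Thus $\tilde x_{\rm E}$ is feasible for (E) and has the same $y_0$ as the path. By first order optimality,

$$\nabla F_{\rm E}(x_{\rm E})^{\rm T}(\tilde x_{\rm E}-x_{\rm E})=0. \tag{21}$$

At $\tilde x_{\rm E}$ we have $\tilde a\to N$, $\tilde e=e$ and $\tilde\ell=2g\tau+O(y_0)$. Writing $\eta=\tilde a/a-1=o(1)$ and using $S-\ell\ge S/2$, we obtain

$$\nabla G(x)^{\rm T}(\tilde x-x)=\frac{\tilde\ell-\ell-\eta S/2}{S-\ell}-\eta=\frac{2g\tau-\ell}{S-\ell}+o(1).$$

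Moreover, $\nabla F(x)^{\rm T}(\tilde x-x)\le\nu$ by Proposition 1, while $\tilde x_0\ge\tau$ and $\tilde z_0\ge g\tau$. Therefore (21) implies

$$\theta'\frac{\tau}{x_0}+\theta\frac{g\tau}{z_0}\le M+LM\,\frac{2g\tau-\ell}{S-\ell}+o(1). \tag{22}$$

This type of comparison goes back to Güler and Ye [1].

*Two choices of $\tau$.* First take $\tau=0$. Then (22) gives $L\ell/(S-\ell)\le1+o(1)$, so that

$$\ell\le\Big(\frac1{L+1}+o(1)\Big)S.$$

Next take $\tau=(z_0+gx_0)/(2g)$. The last estimate and (19) yield

$$\limsup\frac{\tau^2}{y_0}\le\frac{ND}{g^2(L+1)^2}<\frac ND,$$

so (20) holds. Since now $2g\tau-\ell=O(y_0)$, the right hand side of (22) is $M+o(1)$. With $\rho=z_0/(gx_0)$, inequality (22) becomes

$$\theta'\,\frac{1+\rho}{2}+\theta\,\frac{1+\rho}{2\rho}\le\nu+\theta+\theta'+o(1).$$

Multiply by $2\rho$ and rearrange. Every cluster value $\phi$ of $\rho$ lies in $[0,1]$ by (1), and it satisfies

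$$(1-\phi)(\theta-\theta'\phi)\le2\nu\phi. \tag{23}$$

This is the reverse of (11), with $2\nu$ in the place of $\sigma$.

*The weights.* If $\theta'=1$ and $\theta=1+2\nu/\epsilon$, then (23) gives $1-\phi\le\epsilon$, and the parameter is $O(1/\epsilon)$.

If $\theta=\theta'=2\nu/\epsilon^2$, then (23) again gives $1-\phi\le\epsilon$. In this case (7) shows that $z_0'/x_0'=z_0/x_0$, so the average of the path and its companion has the same indicator. By Lemma 6, this average is the path of a self–conjugate barrier with parameter $O(1/\epsilon^2)$. □

Combining Theorem 1, Lemma 5 and Theorem 4, we obtain the cost of self–conjugacy.

**Corollary 1** *Consider a semidefinite pair with a finite positive gap $g$ in which both programs have singularity degree one, and fix any starting point. Let $\vartheta(\epsilon)$ be the infimum of the parameters of barriers for $\mathcal K_{\rm H}$ whose path satisfies $\limsup z_0/x_0\ge(1-\epsilon)g$. Let $\vartheta_{\rm sc}(\epsilon)$ be the same infimum over self–conjugate barriers. Then for all $\epsilon\in(0,1)$,*

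$$\frac{4(1-\epsilon)}{\epsilon}\le\vartheta(\epsilon)\le\frac C\epsilon,\qquad\frac{8(1-\epsilon)}{\epsilon^2}\le\vartheta_{\rm sc}(\epsilon)\le\frac C{\epsilon^2},$$

*where $C$ depends only on the instance and the starting point.*

**Remark 3** *The points $\tilde x_{\rm E}$ with $\tau=\frac12\sqrt{Ny_0/D}$ form a weakly centered sequence whose indicator tends to $g$. Under Assumptions 1 and 2, equality in (1) is therefore always attained by a weakly centered sequence, although by Theorem 1 it is never attained by a barrier path.*

## 7 Conclusions

We have determined how far the inequality $\limsup z_0/x_0\le g$ of Luo, Sturm and Zhang can be improved along the paths of logarithmically homogeneous self–concordant barriers, when $0<g<\infty$. With unit weights on $x_0$ and $z_0$, the best constant is $3-2\sqrt2$ for the primal–dual model and $2-\sqrt3$ for general self–dual programs. The possible limiting objective values of a standard path are exactly the points of $\Lambda$.

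Other barriers can come within a fraction $\epsilon$ of the gap. For semidefinite pairs of singularity degree one, the required parameter has order $1/\epsilon$, and it has order $1/\epsilon^2$ if the barrier is to be self–conjugate. The barriers of Section 6 are built from certificates for the given instance, so they establish the sharpness of the lower bounds but do not provide a method for computing $g$. It remains open to characterize the programs of higher singularity degree for which barrier paths can come arbitrarily close to the full gap.
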